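# A Logarithmic Law for Colliding Negatives: Sharp Limits of Positive-Data Ranking by InfoNCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Sengupta (2026) proved that a scorer trained by InfoNCE on positive strings and their perturbations ranks positives above out-of-language perturbations, up to an additive term for *collisions*, the perturbations that stay in the language. That paper asks whether the term can be removed. We remove it and determine what replaces it. With at most $c$ collisions per string and a large enough score range, excess loss $\Delta$ guarantees misranking probability at most $(1+o(1))W(c/e)/\log(1/\Delta)$, where $W$ is the Lambert function. The constant is optimal. The worst-case learning curve of well-specified InfoNCE is $(2+o(1))W(c/e)/\log n$. Thus one collision per string can make the sample complexity exponential in $1/\varepsilon$, already for a fixed strictly 2-local language and a class of four scorers. We also give sharp bounds on the error that a finite score range causes with infinite data. For symmetric operators such as substitution, we prove an optimal square-root calibration bound, which restores polynomial sample complexity.

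## 1 Introduction

Gold (1967) showed that positive examples do not suffice to identify every language of a superfinite class. Sengupta (2026) studies a weaker goal. A fixed operator $R$ assigns to each string $x$ an orbit $R(x)$ of at most $M$ perturbations, and the learner must score a random positive above the out-of-language members of its orbit. The learner minimizes the InfoNCE loss over a class of scorers with values in $[-B,B]$. Under a saturated realizability assumption and $B>\frac12\log M$, polynomially many samples give misranking probability at most

$$\frac{\mathbb E\log(1+m^+(x))}{\log 2-\log(1+Me^{-2B})}+\varepsilon, \tag{1}$$

where $m^+(x)$ counts the collisions of $x$. Once every positive has a collision, this bound exceeds one. Section 8.3 of that paper asks for a collision-aware calibration that removes the first term, in particular for substitution operators.

The natural guess is a square-root bound in the excess loss, as for the softmax loss in classification. We show that this is correct for symmetric operators and fails by an exponential margin in general. A positive can have so little softmax weight in its own orbit that misranking it costs almost nothing. A conservation law for scores determines how many positives can be in that position.

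**Contributions.**

1. We prove a calibration inequality with no additive collision term (Theorem 5) and show that its leading constant is attained (Proposition 12).
2. We determine the worst-case learning curve of well-specified InfoNCE, including its leading constant (Theorem 4).
3. We determine the worst-case error of the best bounded scorer. It has order $\min\{1,M\log M/B\}$ if every positive has an out-of-language perturbation, and decays as $1/\log B$ otherwise (Theorem 13).
4. For symmetric operators we prove a bound of order $c\sqrt\Delta$, optimal in both parameters (Theorem 14 and Appendix B).

**Scope.** The lower bounds concern the InfoNCE learner, not all learners. They are worst-case statements: the hard distribution depends on the sample size or the score bound.

## 2 Formal Setup

Logarithms are natural, and $\Sigma$ is a finite alphabet.

**Definition 1 (Instance).** An instance consists of a language $L\subseteq\Sigma^*$, a distribution $p$ on $L$, and an operator assigning to each string $x$ a finite set $R(x)\subseteq\Sigma^*\setminus\{x\}$. Put

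$$N(x)=\{x\}\cup R(x),\quad R^+(x)=R(x)\cap L,\quad R^-(x)=R(x)\setminus L,\quad m^+(x)=|R^+(x)|.$$

We assume $|R(x)|\le M$ and $m^+(x)\le c$ on the support of $p$. The instance has *boundary support* if $R^-(x)\neq\emptyset$ on that support. Expectations $\mathbb E$ are over $x\sim p$.

The upper bounds need no other property of $R$. In every lower bound, $R(x)$ consists of the results of applying one rule from a finite rewriting system at one position. Such operators are local, are defined on all strings, and satisfy $R(uv)\supseteq R(u)v\cup uR(v)$. They are therefore recursive contrast operators in Sengupta's sense.

**Definition 2 (Loss, regret and misranking).** Let $\mathcal S_B$ be the set of all scorers $s:\Sigma^*\to[-B,B]$. Define

$$P_s(x,y)=\frac{e^{s(y)}}{\sum_{z\in N(x)}e^{s(z)}}\quad(y\in N(x)),\qquad \ell_s(x)=-\log P_s(x,x),\qquad \mathcal L(s)=\mathbb E\,\ell_s(x).$$

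A *population minimizer* minimizes $\mathcal L$ over $\mathcal S_B$. The *regret* and the *misranking probability* of $s$ are

$$\Delta(s)=\mathcal L(s)-\min_{\mathcal S_B}\mathcal L,\qquad \operatorname{err}(s)=p\{x:\ s(v)\ge s(x)\text{ for some }v\in R^-(x)\}.$$

A class $\mathcal H\subseteq\mathcal S_B$ is *well specified* if it contains a population minimizer. It has *capacity* $\kappa$ if, for all $n$, its empirical Rademacher complexity is at most $\sqrt{\kappa/n}$ on every $n$-tuple from the support and its orbits. We write $\hat s$ for a minimizer over $\mathcal H$ of the average loss on $n$ independent positives, chosen by any rule. The *saturated scorer* $s^{\rm sat}$ equals $B$ on $L$ and $-B$ elsewhere.

**Definition 3 (Collision constant).** Let $w(k)=W(k/e)$, the solution of

$$k\,e^{-1-w(k)}=w(k). \tag{2}$$

Then $w(0)=0$, $w(1)\approx0.278$, $w(k)\le\log(1+k)$, and $w(k)\sim\log k$ as $k\to\infty$. Put $\bar w=\mathbb E\,w(m^+(x))\le w(c)$.

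For $a\ge0$, let $\Phi_a$ be the inverse of $\alpha\mapsto\alpha e^{-a/\alpha}$, with $\Phi_a(0)=0$. It is nondecreasing in $a$ and in its argument. We have $\Phi_0(u)=u$, while for $a>0$,

$$\Phi_a(u)=\frac{a}{W(a/u)}\sim\frac{a}{\log(1/u)}\qquad(u\to0).$$

## 3 Main Result

**Theorem 4 (Logarithmic learning curve).** *Fix $c\ge1$ and $M\ge c+1$. Let $B=B_n$ and $\kappa=\kappa_n$ satisfy $B/\log n\to\infty$ and $3B^2\le\kappa\le n^{o(1)}$.*

*(i) Uniformly over instances with boundary support and well-specified classes of capacity $\kappa$, with probability at least $1-1/n$,*

$$\operatorname{err}(\hat s)\le\frac{2w(c)+o(1)}{\log n}.$$

*(ii) There are a rewriting operator and a strictly 2-local language, depending only on $c$, with the following property. For every large $n$ there are a distribution with boundary support and a well-specified class of capacity $\kappa$ such that, with probability $1-o(1)$,*

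$$\operatorname{err}(\hat s)\ge\frac{2w(c)-o(1)}{\log n}.$$

*The distribution is supported on $O(\log n)$ strings of length $O(\log n)$, and every population minimizer has error zero. The class contains $s^{\rm sat}$. It may be taken to be a set of four scorers or their convex hull.*

**Theorem 5 (Collision-aware calibration).** *For every instance and every $s\in\mathcal S_B$,*

$$\operatorname{err}(s)\le\Phi_{\bar w}\Big((M+1)\big(3\Delta(s)+w(M)/B\big)\Big). \tag{3}$$

*Under boundary support, and for $B\ge1$,*

$$\operatorname{err}(s)\le\Phi_{\bar w}\big(5(M+1)\Delta(s)\big)+\frac{2Mw(M)}{B}. \tag{4}$$

**Remark 6 (Interpretation).** Sengupta's approximation gap $a_{\mathcal H}$ is the excess of the best loss in $\mathcal H$ over the mean per-example floor. It splits as

$$a_{\mathcal H}=a_{\mathcal S_B}+\inf_{s\in\mathcal H}\Delta(s).$$

The first term is forced by collisions, and no choice of class reduces it. The second is ordinary approximation error. Theorem 5 eliminates the first term: both bounds tend to zero as $\Delta(s)\to0$ and $B\to\infty$, however common collisions are. Theorem 4 gives the price. In its regime, accuracy $\varepsilon$ takes $\exp((2w(c)+o(1))/\varepsilon)$ samples in the worst case.

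The upper bounds use three lemmas. The first is proved in Appendix A, the second is quoted, and the third contains the main idea.

**Lemma 7 (Optimality).** *Population minimizers exist. Let $s^*\in\mathcal S_B$, $P=P_{s^*}$ and $q(y)=\sum_xp(x)P(x,y)$. Then $s^*$ is a population minimizer if and only if*

$$q(y)>p(y)\ \Rightarrow\ s^*(y)=-B,\qquad q(y)<p(y)\ \Rightarrow\ s^*(y)=B. \tag{5}$$

*In that case, for all $s\in\mathcal S_B$,*

$$\Delta(s)\ge\mathbb E\,\mathrm{KL}\big(P(x,\cdot)\,\|\,P_s(x,\cdot)\big). \tag{6}$$

*All population minimizers misrank the same support points.*

**Lemma 8 (Uniform convergence; Sengupta, 2026).** *There is an absolute constant $C$ such that, for a class of capacity $\kappa$, with probability at least $1-\delta$,*

$$\mathcal L(\hat s)-\inf_{\mathcal H}\mathcal L\le C\,\frac{(M+1)\sqrt\kappa+(2B+\log(M+1))\sqrt{\log(2/\delta)}}{\sqrt n}.$$

**Lemma 9 (Conservation of score).** *Let $s^*$ be a population minimizer with kernel $P$. Put $\lambda(x)=P(x,x)$ and $\eta(x)=P(x,R^-(x))$. Then $s^*=-B$ on $R^-(x)$ for every support point $x$, and*

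$$\mathbb E\,\eta\le\frac{w(M)}{2B}. \tag{7}$$

*Moreover, every set $A$ with $p(A)=\alpha>0$ satisfies*

$$\mathbb E[\lambda\mathbf 1_A]\ge\frac{\alpha\,e^{-\bar w/\alpha}}{M+1}. \tag{8}$$

*Proof.* If $x$ is in the support and $v\in R^-(x)$, then $q(v)>0=p(v)$. So $s^*(v)=-B$ by (5).

Fix a support point $x$ and write $d_y=s^*(x)-s^*(y)$, so that $P(x,y)=\lambda(x)e^{-d_y}$. For all real $d$ and $t$,

$$(d+t)e^{-d}\le e^{t-1}. \tag{9}$$

Let $Y\subseteq R(x)$ have at most $k$ elements. Taking $t=-w(k)$ in (9) and using (2) gives

$$\sum_{y\in Y}P(x,y)d_y\le w(k)P(x,Y)+\lambda(x)\,ke^{-1-w(k)}\le w(k). \tag{10}$$

Let $F=\sum_y(q(y)-p(y))_+=\sum_y(p(y)-q(y))_+$. By (5),

$$\mathbb E\sum_{y\in R(x)}P(x,y)d_y=\sum_y(p(y)-q(y))s^*(y)=2BF. \tag{11}$$

Hence $2BF\le w(M)$ by (10). Since $\mathbb E\eta=q(\Sigma^*\setminus L)\le F$, this proves (7).

Now let $D(x)=\sum_{y\in R^+(x)}P(x,y)d_y$. The out-of-language terms contribute at most $2B\,\mathbb E\eta\le2BF$ to (11). Therefore $\mathbb E D\ge0$.

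We bound $D$ in two ways. First, (10) gives $D(x)\le w(m^+(x))$. Second, for $t\ge0$,

$$D(x)+t=\lambda(x)\Big[t+\sum_{y\in R^+(x)}(d_y+t)e^{-d_y}+\sum_{y\in R^-(x)}te^{-d_y}\Big]\le(M+1)\lambda(x)e^{t-1}.$$

Here we used (9) and the fact that $d_y\ge0$ on $R^-(x)$. Apply the first bound outside $A$ and the second on $A$:

$$0\le\mathbb ED\le\bar w-t\alpha+(M+1)e^{t-1}\,\mathbb E[\lambda\mathbf 1_A].$$

The choice $t=1+\bar w/\alpha$ gives (8). ∎

*Proof of Theorem 5.* Let $A$ be the set of support points misranked by $s$. For $x\in A$ choose $v\in R^-(x)$ with $s(v)\ge s(x)$. Let $f$ equal $3/2$ at $x$, $1/2$ at $v$, and $1$ elsewhere. Then $\sum_yP_s(x,y)f(y)\le1$, so Jensen's inequality gives

$$\mathrm{KL}\big(P(x,\cdot)\|P_s(x,\cdot)\big)\ge\sum_yP(x,y)\log f(y)=\lambda(x)\log\tfrac32-P(x,v)\log2. \tag{12}$$

By (6) and (7),

$$\mathbb E[\lambda\mathbf 1_A]\le\frac{\Delta(s)+(\log2)\,w(M)/(2B)}{\log(3/2)}\le3\Delta(s)+\frac{w(M)}B.$$

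Together with (8), this proves (3).

For (4), let $U=\{y\in L:s^*(y)<-B+\log4\}$. Since $B\ge1$, no point of $U$ has score $B$, so $p(U)\le q(U)$ by (5). Under boundary support, each support point $x$ has an out-of-language perturbation of score $-B$, and $|N(x)\cap L|\le M$. Thus $P(x,U)\le4M\eta(x)$, and (7) gives $p(U)\le2Mw(M)/B$.

For $x\in A\setminus U$ we have $P(x,v)\le\lambda(x)/4$, so the right side of (12) is at least $\lambda(x)/5$. Hence $\mathbb E[\lambda\mathbf 1_{A\setminus U}]\le5\Delta(s)$. Apply (8) to $A\setminus U$ and add $p(U)$. ∎

*Proof of Theorem 4(i).* Lemma 8 with $\delta=1/n$ gives $\Delta(\hat s)\le n^{-1/2+o(1)}$. The first term of (4) is then at most $(2w(c)+o(1))/\log n$, and the second is $o(1/\log n)$. ∎

## 4 A Worked Instance That Attains the Bound

Equality in (10) requires the score to drop by $1+w(c)$ along every collision. Since $\mathbb ED\ge0$ is the only constraint used, a long run of such drops can pay for one large rise. We construct a language in which this happens, choosing the scorer first and the distribution afterwards.

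**Lemma 10 (Occupation measures).** *Let $V\subseteq L$ be finite. Let $s\in\mathcal S_B$ equal $-B$ outside $V$ and $B$ at some $x_0\in V$. Run the Markov chain $P_s$ from $x_0$ until it leaves $V$, and suppose its expected lifetime $\tau$ is finite. For $y\in V$, let $\tau p(y)$ be the expected number of visits to $y$. Then $s$ is a population minimizer for $p$.*

*Proof.* If $\zeta$ is the exit time, then $\tau p$ counts visits at times $0,\dots,\zeta-1$ and $\tau q$ counts visits at times $1,\dots,\zeta$. So $\tau(q-p)$ is the law of the exit point minus the point mass at $x_0$. This gives (5). ∎

**Definition 11 (The shuttle).** The alphabet has letters $\vdash,\dashv,a,b,z$ and *heads* $\mathsf r_i,\mathsf l_i$ for $0\le i\le c$. The language is

$$L=\bigcup_{i=1}^c\big({\vdash}\,a^*\,\mathsf r_i\,z^*b^*\,{\dashv}\ \cup\ {\vdash}\,a^*\,\mathsf l_i\,b^*\,{\dashv}\big).$$

It is determined by its first letter, last letter and permitted bigrams, so it is strictly 2-local. For $1\le i,j\le c$, the operator has the *moving rules*

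$$\mathsf r_iz\to\mathsf r_j,\qquad \mathsf r_ib\to a\mathsf r_j,\qquad \mathsf r_i{\dashv}\to\mathsf l_j{\dashv},\qquad a\mathsf l_i\to\mathsf l_jb,\qquad {\vdash}\mathsf l_i\to{\vdash}\mathsf r_j,$$

and the *spoiling rules* $\mathsf r_i\to\mathsf r_0$ and $\mathsf l_i\to\mathsf l_0$. Every string of $L$ has exactly $c$ collisions and one out-of-language perturbation. The letter $z$ is needed only for Theorem 13.

Fix a tape length $k\ge1$. For $0\le j\le k$ define the layers

$$X_j^{\mathsf r}=\{{\vdash}a^j\mathsf r_ib^{k-j}{\dashv}:1\le i\le c\},\qquad X_j^{\mathsf l}=\{{\vdash}a^{k-j}\mathsf l_ib^j{\dashv}:1\le i\le c\}.$$

The collisions of a string form the next layer in the cyclic order $X_0^{\mathsf r},\dots,X_k^{\mathsf r},X_0^{\mathsf l},\dots,X_k^{\mathsf l}$. Call the strings of $T=X_k^{\mathsf r}\cup X_k^{\mathsf l}$ *turning*, and those of the other layers *ordinary*. For $\sigma\in\{\mathsf r,\mathsf l\}$, let $v_\sigma$ be the common spoiled perturbation of the strings in $X_k^\sigma$.

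Write $w=w(c)$, $g=1+w$ and $G=kg$, and assume $B\ge G+1$. Set

$$s^*=B-jg\ \text{ on }X_j^\sigma,\qquad s^*=-B\ \text{ elsewhere}.$$

Let $p$ be the occupation measure of Lemma 10, with $V$ the union of the layers and $x_0\in X_0^{\mathsf r}$. Then $s^*$ is a population minimizer, and $\operatorname{err}(s^*)=0$. Let $s'$ agree with $s^*$ except that $s'(v_{\mathsf r})=s'(v_{\mathsf l})=B-G+1$.

**Proposition 12 (Sharpness of the calibration).** *As $k\to\infty$ with $c$ fixed, uniformly in $B\ge G+1$,*

$$\Delta(s')\le e^{1-G},\qquad \operatorname{err}(s')=p(T)\ge(1-o(1))\frac wG.$$

*Also $p(T)=O(1/G)$ and $p(X_k^{\mathsf l})/p(X_k^{\mathsf r})\to1$.*

Here $\bar w=w$ and $B$ may be arbitrarily large, so the first term of (4) is asymptotically exact.

*Proof.* Under $P_{s^*}$, the probabilities of staying, advancing and exiting are proportional to

$$1:\ w:\ e^{jg-2B}\quad\text{on }X_j^\sigma\ (j<k),\qquad\qquad 1:\ ce^G:\ e^{G-2B}\quad\text{on }T.$$

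Call a pass through $X_0^\sigma,\dots,X_k^\sigma$, possibly cut short by an exit, a *sweep*. Given that a sweep starts, its sequence of layer indices always has the same law. So $p(T)$ is the expected number of turning visits in one sweep divided by the expected length of one sweep.

A sweep ends in an exit with probability $O(ke^{-G})=o(1)$. Its expected stay in an ordinary layer is at most $1+1/w=g/w$. Hence its expected number of ordinary visits lies between $(1-o(1))k$ and $G/w$. Its expected number of turning visits lies between $1-o(1)$ and $2$. This gives both bounds on $p(T)$. Each $\mathsf r$-sweep is followed by an $\mathsf l$-sweep with probability $1-o(1)$, which gives the ratio.

Finally, $s'$ misranks exactly the turning strings. It changes the loss only on those strings, and by at most $\log(1+e/(ce^G))\le e^{1-G}$. ∎

For the learning curve we use one more feature of the shuttle. Lowering all the scores in one direction of travel hardly changes the population loss, yet it changes the empirical loss by about $n^{-1/2}$.

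*Proof of Theorem 4(ii).* Take $k=\lceil\log(B\sqrt n\log n)/g\rceil$. Then

$$G=(\tfrac12+o(1))\log n,\qquad Be^{-G}\le\frac1{\sqrt n\log n},$$

and $B\ge G+1$ for large $n$. Obtain $s_\sigma$ from $s'$ by subtracting $1$ on $\{v_\sigma\}\cup\bigcup_jX_j^\sigma$. Let $\mathcal H$ be $\{s^{\rm sat},s^*,s_{\mathsf r},s_{\mathsf l}\}$ or its convex hull. By Massart's finite-class lemma, either class has capacity $2B^2\log4\le3B^2$. Write the empirical minimizer as a convex combination

$$\hat s=\theta s^{\rm sat}+\alpha s^*+\beta_{\mathsf r}s_{\mathsf r}+\beta_{\mathsf l}s_{\mathsf l},$$

with one coefficient equal to $1$ in the finite case.

*Step 1 (the coefficient $\theta$ is small).* With probability at least $1-1/n$, Lemma 8 gives $\Delta(\hat s)\le n^{-1/2+o(1)}$. Consider one step from an ordinary string, conditioned on remaining in $L$. The probability of staying is $1/(1+w)$ under $P_{s^*}$ and $1/(1+we^{\theta g})$ under $P_{\hat s}$. These differ by $\Omega(\theta)$.

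The conditioning event has $P_{s^*}$-probability at least $1/2$, and ordinary strings have mass $1-o(1)$. By (6), the chain rule for relative entropy and Pinsker's inequality, $\Delta(\hat s)=\Omega(\theta^2)$. Hence $\theta\le n^{-1/4+o(1)}$, so $\theta B=o(1)$ and $\theta G=o(1)$.

*Step 2 (the coefficient $\alpha$ is zero).* Let $s$ be any convex combination of the four scorers whose coefficient on $s^{\rm sat}$ is at most $1/G$. An ordinary string has score at least $B-G-1$, so under $P_s$ it exits with probability at most $e^{-G}$. A turning string and its spoiled perturbation have scores at most $B-G+1$, while the next layer has score at least $B-1$. So a turning string advances with probability $1-O(e^{-G})$.

Put $\xi=s_{\mathsf r}-s^*$. It equals $-1$ on the $\mathsf r$-layers and $0$ on the $\mathsf l$-layers, and $|\xi|\le2B$ everywhere. The derivative of $\ell_s(x)$ in the direction $\xi$ is therefore

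$$\sum_yP_s(x,y)\big(\xi(y)-\xi(x)\big)=\mathbf 1[x\in X_k^{\mathsf r}]-\mathbf 1[x\in X_k^{\mathsf l}]+O(Be^{-G}).$$

Let $n_\sigma$ count the sample points in $X_k^\sigma$. For a constant $K$ depending only on $c$, the derivative of the empirical loss in the direction $s_{\mathsf r}-s^*$ is within $K/(\sqrt n\log n)$ of $(n_{\mathsf r}-n_{\mathsf l})/n$. The same holds with $\mathsf r$ and $\mathsf l$ exchanged.

By Proposition 12, $n_{\mathsf r}+n_{\mathsf l}=\Omega(n/\log n)$ with probability $1-o(1)$. Given this sum, $n_{\mathsf r}$ is binomial with parameter $1/2+o(1)$, so each of its values has probability $O(\sqrt{\log n/n})$. Consequently

$$\Pr\big[\,|n_{\mathsf r}-n_{\mathsf l}|\le K\sqrt n/\log n\,\big]=o(1).$$

Outside this event, one of the two directions $s_\sigma-s^*$ has negative derivative at every such $s$. If $\alpha>0$, transferring all of that weight from $s^*$ to $s_\sigma$ would stay in $\mathcal H$ and strictly lower the empirical loss. Thus $\alpha=0$.

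*Step 3 (misranking).* For each $x\in X_k^\sigma$ we now have

$$\hat s(v_\sigma)-\hat s(x)=(1-\theta)-2B\theta>0.$$

So $\operatorname{err}(\hat s)\ge p(T)\ge(2w-o(1))/\log n$. Every population minimizer has error zero, by Lemma 7 and $\operatorname{err}(s^*)=0$. ∎

## 5 What the Score Bound Costs

Bound (1) asks only for $B>\frac12\log M$. Removing its collision term takes a far larger range, even with infinite data and every bounded scorer available.

**Theorem 13 (Error of the best bounded scorer).** *Let $s^*$ denote a population minimizer.*

*(i) For fixed $c\ge1$ and $M\ge c+1$, the supremum of $\operatorname{err}(s^*)$ over all instances is*

$$(1+o(1))\frac{w(c)}{\log B}\qquad(B\to\infty).$$

*(ii) For $M\ge2$ and $B\ge1$, its supremum over instances with boundary support and orbit bound $M$ is $\Theta(\min\{1,M\log M/B\})$, with absolute constants.*

The proof is in Appendix A. In Sengupta's theorem, boundary support only serves to make the conclusion meaningful. Here it decides whether the required score range is linear or exponential in $1/\varepsilon$. The errors of a population minimizer are ties at $-B$, which the criterion counts as misrankings. An arbitrarily small change in the scorer makes them strict.

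## 6 From General Operators to Symmetric Ones

The shuttle uses moves that cannot be undone in one step. Substitutions can be undone, and this changes the answer.

**Theorem 14 (Square-root calibration).** *Suppose $p$ has finite support $V$, and $y\in R(x)\Leftrightarrow x\in R(y)$ for $x,y\in V$. Then every $s\in\mathcal S_B$ satisfies*

$$\operatorname{err}(s)\le(c+1)\sqrt{\frac{\Delta(s)+(M+1)\sqrt{|V|}\,e^{-2B}}{\log2}}.$$

*Proof.* The function

$$t\mapsto\tfrac12\sum_{x\in V}\sum_{y\in N(x)\cap V}e^{t_x+t_y}-\sum_{x\in V}p(x)t_x$$

is coercive on $\mathbb R^V$, because it contains the terms $\frac12e^{2t_x}$. At a minimizer, $u(x)=e^{t_x}$ satisfies

$$u(x)Z(x)=p(x),\qquad Z(x)=\sum_{y\in N(x)\cap V}u(y).$$

In particular $\sum_Vu^2\le1$. The kernel $Q(x,y)=u(y)/Z(x)$ on $N(x)\cap V$ preserves $p$, since $p(x)Q(x,y)=u(x)u(y)$ is symmetric. Put $\mathcal L_\infty=\mathbb E\log(Z/u)$. Expanding the relative entropy and using $pQ=p$ gives

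$$\mathcal L(s)-\mathcal L_\infty=\mathbb E\,\mathrm{KL}\big(Q(x,\cdot)\|P_s(x,\cdot)\big). \tag{13}$$

Let $A$ be the set of misranked support points. For $x\in A$, repeat the argument for (12) with $f(x)=2$ and $f(v)=0$, which is allowed because $Q(x,v)=0$. The relative entropy at $x$ is then at least $Q(x,x)\log2$. Hence $(\log2)\sum_Au^2\le\mathcal L(s)-\mathcal L_\infty$.

Each sum $Z(x)$ has at most $c+1$ terms, and each $u(y)$ occurs in at most $c+1$ of these sums. So $\sum_VZ^2\le(c+1)^2$, and Cauchy–Schwarz gives

$$p(A)^2=\Big(\sum_AuZ\Big)^2\le\frac{(c+1)^2}{\log2}\big(\mathcal L(s)-\mathcal L_\infty\big).$$

It remains to compare $\mathcal L_\infty$ with the bounded minimum. Extend $u$ by zero and put $\tilde s=B+\log\max\{u,e^{-2B}\}\in\mathcal S_B$. Then

$$\ell_{\tilde s}(x)\le\log\frac{Z(x)}{u(x)}+\frac{(M+1)e^{-2B}}{Z(x)}.$$

Since $\mathbb E[1/Z]=\sum_Vu\le\sqrt{|V|}$, we obtain $\min_{\mathcal S_B}\mathcal L\le\mathcal L_\infty+(M+1)\sqrt{|V|}e^{-2B}$. ∎

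Suppose in addition that the class is well specified and $e^{2B}\ge4(M+1)^3\sqrt{|V|}/\varepsilon^2$. By Lemma 8,

$$n=O\!\left(\frac{M^6\,(\kappa+B^2\log(2/\delta))}{\varepsilon^4}\right)$$

samples give $\operatorname{err}(\hat s)\le\varepsilon$ with probability at least $1-\delta$. For strings of length at most $K$, the condition holds with $B=O(K\log(|\Sigma|+1)+\log(M/\varepsilon))$. This answers Sengupta's question affirmatively for substitution operators. Appendix B shows that the order $c\sqrt\Delta$ is optimal and that the dependence on $|V|$ cannot be dropped.

**Remark 15 (The role of the softmax).** The logarithmic law comes from normalizing over the whole orbit. Consider instead the pairwise loss $\sum_{y\in R(x)}\log(1+e^{s(y)-s(x)})$, and let $\Delta_{\rm pair}$ be its regret over $\mathcal S_B$, with $B\ge1$. Replace $s$ by $(1-\frac1{2B})s+\frac1{2B}s^{\rm sat}$. By convexity, each collision term rises by at most $(\log2)/(2B)$. No out-of-language term rises. A misranked pair gains at least $1$ in margin, so its term falls by more than $1/3$. Thus $\operatorname{err}(s)\le3\Delta_{\rm pair}(s)+2c/B$ for every operator.

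## 7 Related Work

**Contrastive estimation.** Normalizing over a deterministic neighbourhood of each positive goes back to Smith and Eisner (2005). The ranking criterion, the bounded-score model and bound (1) are due to Sengupta (2026), the closest earlier work. Arora et al. (2019) analyse class collisions for sampled negatives. Li, Wei, Yang and Ying (2026) and Li, Zhang, Ying and Zhou (2026) study consistency and calibration of contrastive losses for retrieval. Their negatives come from a sampling law, whereas ours are fixed by overlapping orbits.

**Surrogate calibration.** Bartlett, Jordan and McAuliffe (2006) relate excess surrogate risk to excess classification risk. Frongillo and Waggoner (2021) and Mao, Mohri and Zhong (2024) establish square-root behaviour for smooth surrogates; the latter cover the multiclass softmax loss. In classification, the unrestricted optimum can be found separately at each input. Here one score appears in several orbits, which is why the same loss can have logarithmic calibration.

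**Choice models and matrix scaling.** Without the score bound, condition (5) says that the softmax chain preserves $p$. This is the steady-state inversion problem of Kumar et al. (2015); see also Maystre and Grossglauser (2017). Qu et al. (2023) develop the connection with matrix balancing. The symmetric scaling in Theorem 14 is classical (Marshall and Olkin, 1968). The one-step optimization (10), with its Lambert-function value, is known from logit pricing (Li and Huh, 2011), and (12) is an instance of the Donsker–Varadhan inequality. What we add is the bound (8), its consequences for ranking, and the constructions that attain it.

## 8 Open Problems

### 8.1 The symmetric learning curve

Theorem 14 is sharp as a calibration inequality. We do not claim that the resulting $\varepsilon^{-4}$ sample bound is sharp, since a localized analysis may improve on Lemma 8 for symmetric operators.

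### 8.2 Individual operators

Orbit-pure operators have linear calibration, symmetric ones have square-root calibration, and the shuttle has logarithmic calibration. We do not know which combinatorial property of a rewriting system determines its rate.

## 9 Conclusion

Collisions do not impose an error floor on InfoNCE once the class is well specified and the score range grows. They can, however, slow its worst-case learning curve to $2W(c/e)/\log n$, and they can require an exponentially large score range. Symmetric operators avoid both costs when the score range is linear in the string length.

## Appendix A. Deferred Proofs

*Proof of Lemma 7.* The set $\mathcal S_B$ is compact and metrizable in the product topology, and $\mathcal L$ is continuous by dominated convergence. So a minimizer exists. Expanding the relative entropy gives, for any $s,s^*\in\mathcal S_B$,

$$\mathcal L(s)-\mathcal L(s^*)=\mathbb E\,\mathrm{KL}\big(P(x,\cdot)\|P_s(x,\cdot)\big)+\sum_y(q(y)-p(y))(s(y)-s^*(y)).$$

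The partial derivative of $\mathcal L$ at $s^*$ in coordinate $y$ is $q(y)-p(y)$, so (5) is necessary. Under (5), every term of the last sum is nonnegative. This proves sufficiency and (6). By (6), two minimizers have the same kernel at every support point, and hence the same score differences within its orbit. ∎

*Proof of Theorem 13.* The upper bounds are (3) and (4) with $\Delta=0$. For the lower bounds, add to the shuttle the *ramp* layers

$$Y_t=\{{\vdash}\mathsf r_iz^tb^k{\dashv}:1\le i\le c\},\qquad 0\le t\le h:=\lceil2B/g\rceil.$$

Thus $Y_0=X_0^{\mathsf r}$, and for $t\ge1$ the collisions of a string in $Y_t$ form $Y_{t-1}$. In both constructions the score decreases linearly along the ramp from $B$ on $Y_h$, in steps $d\le g$. It is $-B$ outside the ramp and the shuttle layers. We apply Lemma 10 with a starting point in $Y_h$. The expected stay in each $Y_t$ with $t\ge1$ is at most $1+e^d/c\le g/w$. So the expected time on the ramp is at most $(2B+g)/w$.

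*(i)* Replace the spoiling rules by $\mathsf r_i{\dashv}\to\mathsf r_0{\dashv}$ and ${\vdash}\mathsf l_i\to{\vdash}\mathsf l_0$, so that only turning strings can exit. Take $k=\lceil(\log B)/g\rceil$, and give $X_j^\sigma$ the score $-B+G-jg$. Turning strings have score $-B$ and are misranked.

At a turning string, the weights for staying, advancing and exiting are $1:ce^G:1$. The expected number of sweeps is therefore $S=1+ce^G\ge B$. Each sweep has at least one turning visit, and $G/w$ ordinary visits in expectation. Since $G=\log B+O(1)$,

$$\operatorname{err}(s^*)\ge\frac{S}{S+SG/w+(2B+g)/w}=(1-o(1))\frac{w}{\log B}.$$

*(ii)* Use the operator of Definition 11 with $c=M-1$ and $k=1$. Give all shuttle layers the score $-B$, so that all their strings are misranked. The ramp step is $d=2B/h\ge1/2$.

On $Y_t$ with $t\ge1$, the ratio of the exit weight to the advance weight is $e^{-(t-1)d}/c$. So the chain reaches $Y_0$ with probability at least

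$$\prod_{t\ge1}\big(1+e^{-(t-1)/2}\big)^{-1}\ge e^{-3}.$$

From then on it exits with probability $1/(M+1)$ at each step, and so makes $M+1$ visits in expectation. Hence

$$\operatorname{err}(s^*)\ge\frac{e^{-3}(M+1)}{M+1+(2B+g)/w}.$$

Since $g/w\le5$ and $w(M-1)=\Theta(\log M)$, this is $\Omega(\min\{1,M\log M/B\})$. ∎

## Appendix B. Two Symmetric Instances

**Example 16 (The order $c\sqrt\Delta$ is optimal).** Take disjoint sets $A,A'$ of $c$ letters each, and two more letters $v,v'$. Allow substitution in both directions between $A$ and $A'$, between $A$ and $v$, and between $A'$ and $v'$. Let $L=A\cup A'$.

For $0<\beta\le1$, put $u=\beta/c$ on $A$ and $u=1$ on $A'$. Define $Z$ as in Theorem 14 and take $p\propto uZ$. The unnormalized masses of $A$ and $A'$ are $\beta(c+\beta/c)$ and $c(1+\beta)$. So $\beta/3\le p(A)\le2\beta$.

Let $B\ge\log(c/\beta)$, and set $s=\log u$ on $L$, $s(v)=\log(\beta/c)$, and $s=-B$ elsewhere. This scorer misranks all of $A$. Since $u/Z\le\beta/c^2$ on $A$, and $\min_{\mathcal S_B}\mathcal L\ge\mathcal L_\infty$ by (13),

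$$\Delta(s)\le\mathcal L(s)-\mathcal L_\infty\le2\beta^2/c^2+e^{-B}.$$

For all large $B$, it follows that $\operatorname{err}(s)\ge\beta/3\ge c\sqrt{\Delta(s)}/6$.

**Example 17 (Large supports bring back the logarithm).** Use the symmetric rules $\diamond\leftrightarrow a_i\diamond$ for $1\le i\le16$. The strings $y\diamond$ with $y\in\{a_1,\dots,a_{16}\}^*$ form a tree, with depth $|y|$ and orbit bound $M=17$. For large $B$, put

$$h=\lceil2B/\log2\rceil,\qquad k=\lceil2\log_2B\rceil,\qquad S=\lceil B\rceil,\qquad J=h+S(k+1).$$

Call the depths $h+i(k+1)$, for $0\le i\le S$, *low*. Let $L$ be the tree truncated at depth $J$, with the subtree of the last child of every low string removed.

On $L$, let the score fall linearly from $B$ at the root to $-B$ at depth $h$. After each low depth other than $J$, it jumps to $-B+k\log2$ and then falls by $\log2$ per level. Outside $L$ it is $-B$. Every low string is misranked. Apply Lemma 10 with $V=L$, starting at the root.

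No child scores more than $\log2$ below its parent. Relative to the weight of staying, the children therefore have total weight at least $8$, and the parent has weight at most $2$. Each step raises the expected depth by at least $6/11$, so $\tau\le2(J+1)=O(B\log B)$.

Before depth $J$ is reached, each step exits with probability at most $2^{-k}\le B^{-2}$. So with probability $1-o(1)$ the chain visits every low depth. Every population minimizer thus has error at least $(1-o(1))S/\tau=\Omega(1/\log B)$, although the operator is symmetric. Here $\log|V|=O(B\log B)$.
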